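# Breakdown of the Rank Matrix Lasso: Phase Transitions in the Tuning Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank matrix lasso completes a low-rank matrix by minimizing a Wilcoxon loss plus a nuclear-norm penalty. Its penalty level is $c$ times a quantile of a pivotal statistic, and $c=2$ is recommended. We determine how many arbitrary responses it takes to make this estimator unbounded. For an $m\times m$ matrix with $d$ observations per row on average, the answer has infinitely many phase transitions in $c$, which accumulate at $\sqrt3$. Below $\sqrt3$ and between transitions, the breakdown number is asymptotic to $U_h(c/\sqrt3)^2d^h$ as long as $d^h=o(m)$. Here $U_h$ is a Chebyshev polynomial whose degree is determined by $c$. Above $\sqrt3$ the breakdown number has order $m$ and does not grow with the sample size. For $c=2$, bounded rank and coherence, and a sufficiently strong signal, the estimator is consistent under $k$ arbitrary outliers if and only if $k=o(m)$. The proofs show that every small subgraph of the sampling graph owes almost all of its spectral radius to a forest.

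**Keywords:** breakdown point, Chebyshev polynomial, matrix completion, random graph, rank-based loss, tuning parameter selection

## 1. Introduction

Matrix completion aims to recover a low-rank matrix $\mathbf A_0$ from observations
$$y_s=\langle \mathbf X_s,\mathbf A_0\rangle+\varepsilon_s,\qquad s=1,\dots,n,\tag{1}$$
where each mask $\mathbf X_s$ selects one entry. For heavy-tailed errors, Cui, Shi, Zhong and Zou (2023) proposed the rank matrix lasso, which extends the rank lasso of Wang et al. (2020). Its penalty level is twice a simulated quantile of the operator norm of the gradient, so cross-validation is unnecessary.

Their theory restricts the estimator to a box $\|\mathbf A\|_\infty\le\eta$, and their Remark 9 considers independent random outliers. Their algorithm does not impose the box, and real outliers need not be scattered: a few users may control whole rows. This raises the question studied here. *How many corrupted responses can the unconstrained estimator withstand, and what role does the factor two play?*

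Earlier work does not give this number. He et al. (1990), Ellis and Morgenthaler (1992) and Mizera and Müller (1999) expressed the fixed-design breakdown point of unpenalized $\ell_1$-type regression as a combinatorial optimization over the design. She and Chen (2017) showed that one response breaks down nuclear-norm penalized least squares. In robust completion, Klopp et al. (2017) assumed entrywise bounds and Li (2013) assumed random outlier locations. Chandrasekaran et al. (2011) and Chen et al. (2013) limited the number of adversarial outliers in each row and column. The results of Wang and Fan (2022) and Yang and Ma (2023) need no box, but concern independent noise with finite variance.

This paper makes three contributions. **(1)** We find the order of the breakdown number for every fixed multiplier outside the set of transition points, and its exact asymptotic constant when that order is smaller than $m$. **(2)** For the recommended multiplier, we bound the worst-case error before breakdown from both sides. **(3)** We prove a forest approximation for subgraphs of a random bipartite graph with up to a constant times $m$ edges, which is the largest possible order.

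Section 2 defines the estimator and its breakdown number. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

**Notations.** For a matrix, $\|\cdot\|_1$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the nuclear, operator and Frobenius norms. The sum and the maximum of its absolute entries are $\|\cdot\|_{1,1}$ and $\|\cdot\|_\infty$. For a vector, $\|\cdot\|_q$ is the $\ell_q$ norm. The letter $C$ denotes absolute constants that may change between lines. "With high probability" means with probability tending to one.

## 2. Methodology

### 2.1 Model

Let $\mathbf A_0\in\mathbb R^{m\times m}$ and $\mathbf X_s=\mathbf e_{i_s}\mathbf e_{j_s}^\top$. Put $d=n/m$ and $p=n/m^2$.

**Assumption 1** *The pairs $(i_s,j_s)$ are independent and uniform on $\{1,\dots,m\}^2$. As $m\to\infty$, we have $d/\log m\to\infty$ and $d/m\to0$.*

The *sampling graph* is the bipartite multigraph whose vertices are the rows and columns and whose edges are the observations. For a set $S$ of observations, let $\mathbf B_S=\sum_{s\in S}\mathbf X_s$, and write $\mathbf B$ for the sum over all observations. Then $\|\mathbf B_S\|_{\rm op}$ is the spectral radius of the subgraph $S$.

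### 2.2 The Estimator and Its Tuning Parameter

Let $\varphi$ be a bounded nondecreasing score function on $(0,1)$ with $\varphi(1-u)=-\varphi(u)$ and $\int_0^1\varphi^2=1$. Set
$$b=\sup\varphi,\qquad w_i=\frac1b\,\varphi\Big(\frac i{n+1}\Big),\qquad D(z)=\max_\pi\sum_{s=1}^n w_{\pi(s)}z_s,$$
where $\pi$ ranges over permutations. The function $D$ is a seminorm and $D(z)\le\|z\|_1$. The Wilcoxon score has $b=\sqrt3$ and $D(z)=(n+1)^{-1}\sum_{s<t}|z_s-z_t|$.

Following Cui et al. (2023, Section 3.3), draw independent Rademacher signs $a_s$. After rescaling its objective, the unconstrained rank matrix lasso is
$$\widehat{\mathbf A}\in\arg\min_{\mathbf A\in\mathbb R^{m\times m}}\Big\{D\big((a_s(y_s-\langle\mathbf X_s,\mathbf A\rangle))_{s\le n}\big)+\Lambda\|\mathbf A\|_1\Big\}.\tag{2}$$
Fix $\alpha_0\in(0,1)$. The level $\Lambda$ is $c$ times the $(1-\alpha_0)$-quantile of $\|\sum_s w_{\pi(s)}a_s\mathbf X_s\|_{\rm op}$ for a uniform permutation $\pi$, given the design $(a_s,\mathbf X_s)_{s\le n}$. The Wilcoxon score with $c=2$ gives their tuning parameter $\lambda^*$.

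### 2.3 The Breakdown Number

A set $S$ *breaks* the estimator if the minimizers of (2) form an unbounded set as $(y_s)_{s\in S}$ varies, with everything else held fixed. The *breakdown number* $k^*$ is the smallest size of such a set. Thus $k^*/n$ is the replacement breakdown point of Donoho and Huber (1983) for outliers in the responses.

## 3. Breakdown Properties

We begin with a deterministic theorem that turns breakdown into a question about subgraphs. For $|S|=k\le n/2$, define
$$\Lambda_S^+=\|\mathbf B_S\|_{\rm op}+\frac{k}{n-k}\|\mathbf B\|_{\rm op},\qquad \Lambda_S^-=w_{n+1-k}\|\mathbf B_S\|_{\rm op}\quad(k\ge1).$$

**Theorem 2** *(a) If $\Lambda_S^+<\Lambda$, then for every $y$, every minimizer satisfies*
$$\|\widehat{\mathbf A}\|_1\le\frac{2\sum_{s\notin S}|y_s|}{\Lambda-\Lambda_S^+}.$$

*(b) Suppose that $S$ consists of all observations in some submatrix and $\Lambda_S^->\Lambda$. Then there is a vector $z$ supported on $S$ such that, for every $y$ and $t>0$, every minimizer satisfies*
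$$n\|\widehat{\mathbf A}\|_1\ge t(\Lambda_S^--\Lambda)-2\|y-tz\|_1.$$

Let $k_-$ be the smallest size of a set to which (a) does not apply, and $k_+$ the smallest size of a set to which (b) applies. Both depend only on the design, and $k_-\le k^*\le k_+$ for all responses.

### 3.1 The Size of the Breakdown Number

Let $U_h(\cos\phi)=\sin((h+1)\phi)/\sin\phi$ be the Chebyshev polynomial of the second kind. For an integer $h\ge1$, say that $c$ *lies on step $h$* if
$$b\cos\frac{\pi}{h+1}<c<b\cos\frac{\pi}{h+2}.$$

**Theorem 3** *Under Assumption 1, the following statements hold for $k^*$, and also for $k_-$ and $k_+$.*

*(a) If $c$ is fixed on step $h$ and $d^h=o(m)$, then*
$$k^*/d^{\,h}\to U_h(c/b)^2\quad\text{in probability}.$$

*(b) Suppose that $c$ is fixed, and that either $c>b$, or $c$ lies on step $h$ and $m=O(d^h)$. Then there is $\kappa>0$ such that, with high probability,*
$$\kappa m\le k^*\le\{4c^2/b^2+o(1)\}\,m.$$

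*(c) If $c\to\infty$ and $c=o(\sqrt d)$, then $k^*/(c^2m)\to4/b^2$ in probability.*

No assumption is made on $\mathbf A_0$ or on the errors. Table 1 gives the Wilcoxon case.

| Multiplier $c$ | Breakdown number |
|---|---|
| $0<c<0.866$ | $(4c^2/3)\,d$ |
| $0.866<c<1.225$ | $(4c^2/3-1)^2\,d^2$ |
| $1.225<c<1.401$ | $(4c^2/3)(4c^2/3-2)^2\,d^3$ |
| $c>\sqrt3$ | of order $m$ |

Table 1: Asymptotic breakdown numbers for the Wilcoxon score. Endpoints are rounded, and step $h$ assumes $d^h=o(m)$.

**Remark 4** *Let $d$ be a power of $\log m$. Every multiplier below $\sqrt3$ then gives a breakdown number that is at most a power of $\log m$. For example, $c=1$ gives $d^2/9$. The recommended $c=2$ gives a number between $\kappa m$ and $5.34m$. In the usual error bounds, such a change of multiplier affects only constants. Even at $c=2$, however, the breakdown fraction has order $1/d$, so it falls as more entries are observed.*

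**Remark 5** *Bounding a corruption pattern through the operator norm of its support is familiar from Chandrasekaran et al. (2011). The difficulty is to do so sharply over all supports. For $c>b$, the expander mixing bound $\|\mathbf B_S\|_{\rm op}\le(2+o(1))\sqrt d+p|S|$ gives only $k^*\gtrsim m/\sqrt d$. For $c<b$ it gives nothing. Kahale (1995) and Hsieh et al. (2024) have related bounds for small subgraphs of spectral expanders. Lemma 12 below reaches $\kappa m$ edges and identifies the spectral radius with that of a forest.*

### 3.2 Heavy-Tailed Errors

The same number governs the estimator when there is no adversary. The link between breakdown and tail behavior in regression is due to He et al. (1990).

**Corollary 6** *Let the errors be i.i.d. and independent of the design, with density $f(t)\asymp|t|^{-1-\gamma}$ as $|t|\to\infty$. Given the design, the moment $\mathbb E\|\widehat{\mathbf A}-\mathbf A_0\|_F^q$ is finite for $0<q<\gamma k_-$ and infinite for $q\ge\gamma k_+$.*

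Under Cauchy errors, Table 1 therefore also counts the finite moments of the estimator.

### 3.3 The Error before Breakdown

A bounded estimator may still be inaccurate. Let $\mathcal E(k)$ be the supremum of $\|\widehat{\mathbf A}-\mathbf A_0\|_F$ over all replacements of at most $k$ responses and all minimizers. The replacements may depend on all the data, including the signs.

**Assumption 7** *The matrix $\mathbf A_0=\mathbf U\boldsymbol\Sigma\mathbf V^\top$ has rank $r\ge1$. The rows of its singular vector matrices $\mathbf U,\mathbf V\in\mathbb R^{m\times r}$ have squared norm at most $K/m$, where $K(K+\log m)=o(d)$. The errors are i.i.d., symmetric and independent of the design, with $\mathbb P(|\varepsilon_s|\le\sigma)\ge2/3$ for some $\sigma\ge0$.*

Here $K\ge r$ is the product of rank and coherence. No density or moment is required.

**Theorem 8** *Use the Wilcoxon score with $c=2$, and suppose that Assumptions 1 and 7 hold. Put $\tau=\sigma K(K+\log m)m/\sqrt d$. There is an absolute constant $\kappa>0$ such that, with high probability,*
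$$\mathcal E(k)\le C\Big\{\sqrt{\frac{Kk}{m}}\,\|\mathbf A_0\|_{\rm op}+\sqrt{\tau\|\mathbf A_0\|_{\rm op}}+\tau\Big\}\quad\text{for all }k\le\frac{\kappa m}K,\tag{3}$$
$$\mathcal E(k)\ge\frac1{12}\sqrt{\frac{k}{Km}}\,\|\mathbf A_0\|_{\rm op}\quad\text{for all }2d\le k\le m.\tag{4}$$
*In particular, if $K=O(1)$ and $\tau=o(\|\mathbf A_0\|_{\rm op})$, then $\mathcal E(k)/\|\mathbf A_0\|_F\to0$ in probability if and only if $k=o(m)$.*

**Remark 9** *Inside the box $\|\mathbf A\|_\infty\le\eta$, replacing $k$ responses changes increments of the average Wilcoxon loss by at most $C\eta k/n$. Without the box, the relevant fraction is $k/m$. The box therefore has a substantial effect on robustness. For bounded $K$, (4) shows that the outlier term in (3) has the right order. We do not claim that the noise terms are optimal.*

## 4. Conclusion and Discussion

The resistance of the rank matrix lasso to outliers depends on how the multiplier $c$ compares with the largest score $b$. Below $b$, a corrupted tree of bounded depth suffices for breakdown whenever the sampling graph has room for it. Above $b$, no tree of size $o(m)$ suffices, and order $m$ outliers are needed. The recommended factor two is on the safe side for the Wilcoxon score, but not for scores with $b>2$.

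Two matters are left open. We have not determined the constant in Theorem 3(b) or the behavior exactly at the transition points. We have also treated only square matrices under uniform sampling.

## Appendix

In Appendices B–E, Assumption 1 is in force, and statements about the design are understood to hold with high probability.

### Appendix A: Proofs of Theorem 2 and Corollary 6

**Proof of Theorem 2.** (a) Let $o_s=a_sy_s\mathbf 1\{s\in S\}$. Take a permutation attaining $D(o)$, and average its scores over $S^c$, where $o$ vanishes. This gives a vector $u$ such that $\langle u,\cdot\rangle\le D(\cdot)$, with equality at $o$.

We have $|u_s|\le1$ and $\sum_su_s=0$, so the common value of $u$ on $S^c$ has modulus at most $k/(n-k)$. Entrywise domination gives $\|\sum_su_sa_s\mathbf X_s\|_{\rm op}\le\Lambda_S^+$. Hence the objective at $\mathbf A$ is at least
$$D(o)-\sum_{s\notin S}|y_s|+(\Lambda-\Lambda_S^+)\|\mathbf A\|_1.$$
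The objective at zero is at most $D(o)+\sum_{s\notin S}|y_s|$. Comparing the two proves (a).

(b) Let $f,g$ be nonnegative leading singular vectors of $\mathbf B_S$, and put $z_s=f_{i_s}g_{j_s}$. The matrix $fg^\top$ is supported in the submatrix, so $z$ vanishes off $S$ and $\|z\|_1=\|\mathbf B_S\|_{\rm op}$. Assign the highest scores to the positive $a_sz_s$ and the lowest to the negative ones. This shows that $D((a_sz_s)_s)\ge\Lambda_S^-$.

The objective at $\widehat{\mathbf A}$ is therefore at least $t\Lambda_S^--\|y-tz\|_1-n\|\widehat{\mathbf A}\|_1$. At $tfg^\top$ it is at most $\|y-tz\|_1+t\Lambda$. ∎

**Proof of Corollary 6.** Apply Theorem 2(a) to the indices of the $k_--1$ largest $|y_s|$. Then $\|\widehat{\mathbf A}\|_1$ is at most a design-dependent multiple of the $k_-$-th largest $|y_s|$, whose tail is $O(t^{-\gamma k_-})$.

For the converse, take $S$ of size $k_+$ in Theorem 2(b). For any fixed $\delta>0$, the event $\max_s|y_s-tz_s|\le\delta t$ has probability at least a constant times $t^{-\gamma k_+}$ for large $t$. If $\delta$ is small, this event forces $\|\widehat{\mathbf A}\|_1$ to exceed a constant times $t$. ∎

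### Appendix B: The Sampling Graph and the Tuning Parameter

For a set $I$ of vertices on one side, let $N(I)$ be its neighborhood. Let ${\rm ex}(I)$ be the number of edges meeting $I$ minus $|N(I)|$. Write $e(I,J)$ for the number of edges between $I$ and $J$.

**Lemma 10** *(a) All degrees are $(1+o(1))d$. In particular, $\|\mathbf B\|_{\rm op}\le2d$.*

*(b) For each $\delta_1>0$ there is $\kappa_1>0$ such that ${\rm ex}(I)\le\delta_1d|I|$ whenever $|I|\le\kappa_1m/d$.*

*(c) For all nonempty $I,J$ on opposite sides, all real $t\ge\max(|I|,|J|)$ and all $z\ge1$,*
$$e(I,J)\log z\le zp|I||J|+4t\{1+\log(1+m/t)\}.$$

**Proof.** Part (a) follows from Chernoff's bound.

For (b), let $I$ be a set of $l$ rows. Condition on the row labels, so that at most $2dl$ edges meet $I$, and reveal their column labels in turn. Each repeats an earlier label with probability at most $2\kappa_1$. The failure probability is thus at most $2^{2dl}(2\kappa_1)^{\delta_1dl}$, which is below $e^{-dl}$ for small $\kappa_1$. Sum over the at most $m^l$ sets and over $l$. Columns are treated in the same way.

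For (c), let $l=\max(|I|,|J|)$. Chernoff's bound gives $\mathbb P(e(I,J)\ge j)\le\inf_{z\ge1}z^{-j}e^{zp|I||J|}$. Hence, except with probability $(em/l)^{-4l}$,
$$e(I,J)\log z\le zp|I||J|+4l\log(em/l)\quad\text{for all }z\ge1.$$
There are at most $(em/l)^{2l}$ such pairs of a row set and a column set, and $\sum_{l\le m}(em/l)^{-2l}\le1/m$. Finally, $t\{1+\log(1+m/t)\}$ is increasing in $t$. ∎

**Lemma 11** *Let $\mathbf W=\sum_su_sa_s\mathbf X_s$ with deterministic $|u_s|\le1$. Then $\mathbb E\|\mathbf W\|_{\rm op}\le C\sqrt d$. If $n^{-1}\sum_su_s^2\to\nu^2>0$, then $\|\mathbf W\|_{\rm op}/\sqrt d\to2\nu$ in probability. Consequently,*
$$\Lambda=(1+o_P(1))\,\rho\sqrt d,\qquad\rho:=2c/b.\tag{5}$$

**Proof.** Given the masks, the entries of $\mathbf W$ are independent Rademacher sums. Their even moments are at most those of Gaussians with the same variances $\sigma_{ij}^2$. Let $\sigma_1^2$ and $\sigma_2^2$ be the largest row and column sums of these variances, and let $\sigma_*=\max\sigma_{ij}$. For independent symmetric entries with this moment property, Bandeira and van Handel (2016, Theorem 3.1 and Corollary 3.2) prove
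$$\mathbb E_a\|\mathbf W\|_{\rm op}\le(1+\delta)(\sigma_1+\sigma_2)+C_\delta\,\sigma_*\sqrt{\log m},\qquad0<\delta\le1/2.$$

We have $\sigma_*^2\le\|\mathbf B\|_\infty$ and $\mathbb P(\|\mathbf B\|_\infty\ge j)\le m^2p^j/j!$. So $\mathbb E\sigma_*^2$ is $O(1)$ if $d\le\sqrt m$, and $O(\log m)$ otherwise. In both cases it is $o(d/\log m)$. The expected maximum degree is $O(d)$, which proves the first claim.

Under the further hypothesis, Bernstein's inequality shows that every row and column sum of variances is $(\nu^2+o(1))d$. Thus $\mathbb E_a\|\mathbf W\|_{\rm op}\le(2\nu+o(1))\sqrt d$.

For a lower bound, fix $q$ and expand $\mathbb E_a\operatorname{tr}(\mathbf W\mathbf W^\top)^q$ over closed walks. Every term is nonnegative. Keep only the contour walks of injectively embedded plane trees with $q$ edges. Summing over one new vertex at a time gives a factor of at least $(\nu^2-o(1))d-q\sigma_*^2$ for each edge. Hence
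$$\mathbb E_a\|\mathbf W\|_{\rm op}^{2q}\ge\frac1{q+1}\binom{2q}{q}\{(\nu^2-o(1))d\}^q.$$

As a function of the signs, $\|\mathbf W\|_{\rm op}$ is convex and $\sigma_*$-Lipschitz. By Talagrand's inequality, its deviation from its conditional mean is $O(\sigma_*)=o(\sqrt d)$ in $L^{2q}$. Letting $q\to\infty$ after $m\to\infty$ proves the second claim.

Apply this with $u_s=w_{\pi(s)}$ and $\nu=1/b$. By Markov's inequality, the conditional law of $\|\mathbf W\|_{\rm op}/\sqrt d$ given the design concentrates at $2/b$. So does its quantile, which gives (5). ∎

### Appendix C: Small Subgraphs and Forests

Let $x$ be a nonnegative vector on the $2m$ vertices with $\|x\|_2^2=2$, and put $x(S)=\sum_{s\in S}x_{i_s}x_{j_s}$. Then $\|\mathbf B_S\|_{\rm op}=\max_xx(S)$. For a parent $v$ and a child $v'$ in a rooted forest, we use
$$x_vx_{v'}\le\frac{x_v^2}{2\sqrt l}+\frac{\sqrt l\,x_{v'}^2}{2}.\tag{6}$$
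Summing (6) shows that a forest with at most $l$ children per vertex has spectral radius at most $2\sqrt l$.

The next lemma refines the dyadic method of Kahn and Szemerédi (Friedman et al., 1989; Feige and Ofek, 2005). That method bounds a sum by $O(\sqrt d)$. Here we isolate the part that is not $o(\sqrt d)$.

**Lemma 12** *For all $\delta,M>0$ there is $\kappa>0$ with the following property. For every $S$ with $|S|\le\kappa m$ and every $x$, there is a rooted forest $F\subseteq S$ such that $x(S\setminus F)\le\delta\sqrt d$. Moreover, each parent $v$ and child $v'$ in $F$ satisfy $x_v>x_{v'}$ and $x_v^2\ge Md/m$.*

**Proof.** For each integer power of two $\alpha$, let $V_\alpha=\{v:\alpha/2<x_v\le\alpha\}$ and $\omega_\alpha=\alpha^2|V_\alpha|$. Then $\sum_\alpha\omega_\alpha\le8$. An edge between $V_\alpha$ and $V_\beta$, with $\alpha\ge\beta$, contributes at most $\alpha\beta$ to $x(S)$. Associate with it
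$$\xi=\alpha\beta m/\sqrt d,\qquad\zeta=\beta\sqrt d/\alpha.$$
Take constants $T\ge1$ and $L\ge e^2$, to be chosen below, and divide $S$ into four classes.

*Class 1: $\xi\le L$.* These edges contribute at most $\kappa L\sqrt d$.

*Class 2: $\xi>L$ and $\zeta<1/T$.* Here $\alpha\beta\le\alpha^2/(T\sqrt d)$. Degrees are at most $2d$, so the total is at most $16\sqrt d/T$.

*Class 3: $\xi>L$ and $\zeta>T$.* Let $I\subseteq V_\alpha$ and $J\subseteq V_\beta$ lie on opposite sides. Apply Lemma 10(c) with
$$\omega=\max(\omega_\alpha,\omega_\beta),\qquad t=\omega/\beta^2,\qquad z=8\sqrt\xi/\omega\ge\sqrt\xi\ge e.$$
Since $m/t=\xi\zeta/\omega\le z^2\zeta$, we have $1+\log(1+m/t)\le(4+\log\zeta)\log z$. Therefore
$$\alpha\beta\,e(I,J)\le(\omega_\alpha+\omega_\beta)\sqrt d\,\Big\{\frac8{\sqrt\xi}+\frac{4(4+\log\zeta)}{\zeta}\Big\}.$$
When either $\alpha$ or $\beta$ is fixed, both $\xi$ and $\zeta$ run through dyadic progressions. The total for this class is thus at most $C(L^{-1/2}+T^{-1/2})\sqrt d$.

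*Class 4: $\xi>L$ and $1/T\le\zeta\le T$.* For $d>T^2$ we have $\alpha>\beta$. Direct each edge from $V_\alpha$ to $V_\beta$, and keep one incoming edge at each vertex that has any. The kept edges form a rooted forest $F$, because the lowest vertex of a cycle would have two incoming edges.

Fix $\beta$, and let $I_\beta$ be the union of the $V_\alpha$ for which $(\alpha,\beta)$ belongs to this class. For these $\alpha$,
$$\alpha^2=\frac{\xi d}{\zeta m}\ge\frac{Ld}{Tm},\qquad\text{so}\qquad|I_\beta|\le\frac{8Tm}{Ld}.$$
If $L\ge4TM$, every parent has $x_v^2\ge Md/m$.

If also $L\ge8T/\kappa_1$, Lemma 10(b) applies to each side of $I_\beta$. It shows that at most $\delta_1d|I_\beta|$ edges into $V_\beta$ were discarded. Each contributes at most $T\sqrt d\,\beta^2$, and $d\beta^2|V_\alpha|\le T^2\omega_\alpha$. Each $\alpha$ occurs for at most $1+2\log_2T$ values of $\beta$. The discarded edges therefore contribute at most $8\delta_1T^3(1+2\log_2T)\sqrt d$.

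Choose $T$ large, then $\delta_1$ small, then $L$ large, and finally $\kappa$ small. ∎

We now compute the extremal spectral radius of a forest. Trees of given order and maximum degree with the largest spectral radius were identified by Simić and Tošić (2005). We prove the required asymptotic statement directly.

Suppose that
$$2\cos\frac\pi{h+1}<\rho<2\cos\frac\pi{h+2},\tag{7}$$
and abbreviate $U_j=U_j(\rho/2)$. Then $U_0,\dots,U_h$ are positive and $U_h<1$. Put $g_0=0$ and $g_j=U_{j-1}/U_j$. The Chebyshev recurrence gives $g_j=1/(\rho-g_{j-1})$ and $g_j-g_{j-1}=1/(U_jU_{j-1})>0$ for $1\le j\le h$. Hence
$$\rho-(1-\theta)g_{h-1}-\theta g_h=\frac{U_h^2-\theta}{U_hU_{h-1}}.\tag{8}$$

**Lemma 13** *Assume (7), and fix $\theta<U_h^2$. As $l\to\infty$, every forest with degrees at most $l$ and at most $\theta l^h$ edges has spectral radius at most $(\rho+o(1))\sqrt l$.*

**Proof.** Root each component, and let $n_v$ count the vertices in the subtree at $v$. Put $l_0=l^{(h+1/2)/(h+1)}$. Delete the edge from $v$ to a child $v'$ whenever $n_{v'}>n_v/l_0$. Each vertex loses fewer than $l_0$ children, so by (6) the deleted edges have spectral radius at most $2\sqrt{l_0}=o(\sqrt l)$.

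A surviving downward path with $h+1$ edges would require $n_v\ge l^{h+1/2}$ at its top, which is impossible. Every remaining tree thus has height at most $h$.

Let $\mathbf T$ be the adjacency matrix of one such tree. Gaussian elimination of $\rho\mathbf I-\mathbf T/\sqrt l$ from the leaves has pivots
$$\pi_v=\rho-\frac1l\sum_{v'\text{ child of }v}\frac1{\pi_{v'}}.$$
For $v$ at depth $h-j$, let $t_v\in[0,1]$ be $l^{-j}$ times the number of depth-$h$ vertices in its subtree. We claim that
$$0<1/\pi_v\le(1-t_v)g_j+t_vg_{j+1}\qquad(0\le j<h).$$
For $j=0$ this says $1/\rho=g_1$. If the claim holds for the children of $v$, then $\sum_{v'}t_{v'}=lt_v$ gives
$$\pi_v\ge\rho-(1-t_v)g_{j-1}-t_vg_j.$$
For $j<h$, the right side equals $(1-t_v)/g_j+t_v/g_{j+1}$, and convexity of the reciprocal proves the claim.

At the root, $j=h$ and $t_v\le\theta$, so the right side is positive by (8). All pivots are positive, and hence $\|\mathbf T\|_{\rm op}<\rho\sqrt l$. ∎

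**Lemma 14** *Assume (7) and $d^h=o(m)$, and fix $\theta\in(U_h^2,1)$. There is a constant $\rho_1>\rho$ such that some submatrix has an observation set $S$ with $|S|\le(\theta+o(1))d^h$ and $\|\mathbf B_S\|_{\rm op}\ge\rho_1\sqrt d$.*

**Proof.** Let $\mathbf J$ be the adjacency matrix of a weighted path with a center and two arms. The arms have $h$ and $h-1$ vertices, and are joined to the center with weights $\sqrt\theta$ and $\sqrt{1-\theta}$. All other weights are one. The second arm is absent if $h=1$.

Eliminating the arms from $\rho\mathbf I-\mathbf J$ leaves the pivot (8), which is negative. Thus $\lambda_{\max}(\mathbf J)>\rho$. Choose $\chi<1$ with $\sqrt\chi\,\lambda_{\max}(\mathbf J)>\rho$.

Fix a root vertex. We construct disjoint sets of vertices with
$$|L_j|=\lceil\theta(\chi d)^j\rceil\quad(1\le j\le h),\qquad|L_j'|=\lceil(1-\theta)(\chi d)^j\rceil\quad(1\le j<h),$$
such that $L_1$ and $L_1'$ are adjacent to the root, $L_{j+1}\subseteq N(L_j)$, and $L_{j+1}'\subseteq N(L_j')$.

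By Lemma 10(a,b), every one-sided set of size $O(d^{h-1})$ satisfies $|N(I)|=(1+o(1))d|I|$. This provides $L_1$ and $L_1'$. For $j<h$, apply the same estimate to $L_j$, $L_j'$ and their union. Then $L_j$ has $(1-o(1))d|L_j|$ neighbors outside $N(L_j')$, and likewise with the two sets exchanged. Only $O(d^j)$ vertices have been used, so the next sets can be chosen.

Let $S$ contain all observations among these vertices. The side containing $L_h$ has at most $(\theta+o(1))d^h$ vertices, and the other side has $O(d^{h-1})$. Lemma 10(b), applied to the smaller side, gives $|S|\le(\theta+o(1))d^h$.

Finally, compress the adjacency matrix of $S$ onto the normalized indicators of the root and the sets above. The result dominates $(1-o(1))\sqrt{\chi d}\,\mathbf J$ entrywise, which gives the spectral bound. ∎

### Appendix D: Proof of Theorem 3

We use (5) throughout. For $k=|S|=o(n)$,
$$\Lambda_S^+=\|\mathbf B_S\|_{\rm op}+O(k/m),\qquad\Lambda_S^-=(1-o(1))\|\mathbf B_S\|_{\rm op}.$$

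*Lower bounds in (a) and (b).* Suppose that $c$ lies on step $h$, and fix $0<\theta<U_h(\rho/2)^2$. Choose $\rho_0<\rho$ that satisfies (7) and $\theta<U_h(\rho_0/2)^2$. Apply Lemma 12 to a maximizing $x$, with $\delta=(\rho-\rho_0)/2$. Then apply Lemma 13 with $l$ equal to the maximum degree. This gives
$$\|\mathbf B_S\|_{\rm op}\le(\rho_0+\delta+o(1))\sqrt d\quad\text{whenever }|S|\le\min(\kappa m,\theta d^h).$$
Hence $k_->\min(\kappa m,\theta d^h)$. If $c>b$, then $\rho>2$. The same argument with $\rho_0=2$, using (6) in place of Lemma 13, gives $k_->\kappa m$.

*Upper bound in (a).* This follows from Lemma 14 by letting $\theta$ decrease to $U_h^2$.

*Upper bounds in (b) and (c).* Fix $\delta>0$, and let $S$ contain all observations in $l=\lceil(1+\delta)\rho^2m/d\rceil$ rows. Then $|S|=(1+\delta+o(1))\rho^2m=o(n)$ and
$$\|\mathbf B_S\|_{\rm op}\ge|S|/\sqrt{lm}=(\sqrt{1+\delta}+o(1))\rho\sqrt d.$$
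So $k_+\le|S|$.

*Lower bound in (c).* Put $k=(1-\delta)\rho^2m$ and $t=\frac12\sqrt{p/k}$. For $|S|\le k$ and unit vectors $f,g$,
$$f^\top\mathbf B_Sg\le kt+\sum_{s=1}^n(f_{i_s}g_{j_s}-t)_+.$$
Since $(u-t)_+\le u^2/(4t)$, the last sum has mean at most $p/(4t)$. By symmetrization and contraction (Ledoux and Talagrand, 1991), its largest excess over its mean has expectation at most $C\,\mathbb E\|\sum_sa_s\mathbf X_s\|_{\rm op}\le C\sqrt d$. Therefore
$$\max_{|S|\le k}\Lambda_S^+\le\sqrt{pk}+O_P(\sqrt d)+O(\rho^2)=(\sqrt{1-\delta}+o_P(1))\rho\sqrt d,$$
and $k_->k$. ∎

### Appendix E: Proof of Theorem 8

Here $\Lambda=(4/\sqrt3+o_P(1))\sqrt d$, so $2.3\sqrt d\le\Lambda\le3\sqrt d$. Put $\mathbf P_1=\mathbf I-\mathbf U\mathbf U^\top$ and $\mathbf P_2=\mathbf I-\mathbf V\mathbf V^\top$. For any matrix, write $\boldsymbol\Delta''=\mathbf P_1\boldsymbol\Delta\mathbf P_2$ and $\boldsymbol\Delta'=\boldsymbol\Delta-\boldsymbol\Delta''$.

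**Step 1: a lower bound on the loss.** By symmetry, the variables $e_s=a_s\varepsilon_s$ are independent of the design. Condition on them, and relabel so that $e_1\le\dots\le e_n$. With high probability, $|e_s|\le\sigma$ for $n/4<s\le3n/4$.

Set $\vartheta=C_1\sqrt{K(K+\log m)/d}$, where $C_1$ is a large absolute constant. Then $\vartheta\to0$. Inside the middle range of indices, choose disjoint intervals of length $l=2\lceil\vartheta n/2\rceil$ that together cover at least $n/4$ indices. Call a pair *close* if it lies in one interval. With $z_s=a_s\langle\mathbf X_s,\boldsymbol\Delta\rangle$, define
$$\Phi(\boldsymbol\Delta)=\frac1{l-1}\sum_{s<t\text{ close}}|z_s-z_t|.$$

Let $\tilde e$ agree with $e$ outside a set $S$ of size at most $k$. For close pairs that avoid $S$, use
$$|e_t-e_s-(z_t-z_s)|-|e_t-e_s|\ge|z_t-z_s|-2|e_t-e_s|.$$
For every other pair $s<t$, use the subgradient inequality at $\tilde e_t-\tilde e_s$, taking the sign $+1$ at zero. The ranges of $e$ over the intervals sum to at most $2\sigma$. Summing over pairs therefore gives
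$$D(\tilde e-z)-D(\tilde e)\ge-\langle\widetilde{\mathbf G},\boldsymbol\Delta\rangle+\frac{l-1}{n+1}\Big\{\Phi(\boldsymbol\Delta)-\sum_{s\in S}|z_s|\Big\}-C\vartheta^2n\sigma,\tag{9}$$
where $\widetilde{\mathbf G}=\sum_s\tilde u_sa_s\mathbf X_s$ and $|\tilde u_s|\le1$.

Let $u$ and $\mathbf G$ be the corresponding objects for $S=\emptyset$. The vector $u$ is deterministic, $|u_s-w_s|\le l/n$, and $|\tilde u_s-u_s|\le2k/n$ for $s\notin S$. Lemma 11 gives $\|\mathbf G\|_{\rm op}=(2/\sqrt3+o(1))\sqrt d$.

**Step 2: the contaminated gradient.** We show that, for small $\kappa$ and all contaminations with $k\le\kappa m$,
$$\|\widetilde{\mathbf G}\|_{\rm op}\le2.2\sqrt d.\tag{10}$$
Take $\delta=0.01$. Let $\kappa_0$ be the constant of Lemma 12 for $(\delta,1)$, and put $M=4/\kappa_0$. Take $\kappa$ no larger than the constant for $(\delta,M)$. For unit vectors $f,g$, let $x=(|f|,|g|)$ and $H=\{v:x_v^2\ge Md/m\}$.

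At most $4m/M=\kappa_0m$ observations meet $H$. Apply Lemma 12 to them. Every parent in the resulting forest lies in $H$, because it is the larger endpoint of an edge meeting $H$. By (6), these observations contribute to $f^\top\widetilde{\mathbf G}g$ at most
$$\{1+\tfrac12\|x_H\|_2^2+\delta+o(1)\}\sqrt d.$$

Next apply Lemma 12 to $S$. The edges of $S$ that avoid $H$ lie outside the forest, so their total weight is at most $\delta\sqrt d$. The observations avoiding $H$ therefore contribute at most
$$\tfrac12\|\mathbf G\|_{\rm op}\|x_{H^c}\|_2^2+4k/m+2\delta\sqrt d.$$
The two bounds sum to at most $(1+2/\sqrt3+3\delta+o(1))\sqrt d$. This proves (10). Lemma 12 and (6) also give $\|\mathbf B_S\|_{\rm op}\le3\sqrt d$.

**Step 3: the remaining terms of (9).** Let $\mathbf W$ be as in Lemma 11. Since $\|(\mathbf e_i\mathbf e_j^\top)'\|_F^2\le2K/m$, each entry of $\mathbf W'$ is a sum of independent centered terms bounded by $2K/m$, with total variance at most $2pK/m$. Bernstein's inequality gives
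$$\|\mathbf W'\|_\infty\le Cp\sqrt{K\log m/d}\le C\vartheta p/C_1,\tag{11}$$
both with high probability and in expectation. Here $C$ does not depend on $C_1$. In particular, (11) applies to $\mathbf G$.

The function $\Phi$ is an average, over perfect matchings of the intervals, of sums of at least $n/8$ independent terms $|z_s-z_t|$. Each term has mean at least $\mathbb E|z_s|$, so $\mathbb E\Phi(\boldsymbol\Delta)\ge p\|\boldsymbol\Delta\|_{1,1}/8$. Apply symmetrization and contraction to each matching, followed by Lemma 11 and (11). This yields
$$\mathbb E\sup\big\{\mathbb E\Phi(\boldsymbol\Delta)-\Phi(\boldsymbol\Delta):\sqrt d\,\|\boldsymbol\Delta''\|_1+\vartheta p\|\boldsymbol\Delta\|_{1,1}\le1\big\}\le C.$$
The supremum is thus at most $\vartheta^{-1/2}$ with high probability. By homogeneity, for all $\boldsymbol\Delta$,
$$\frac{l-1}{n+1}\Phi(\boldsymbol\Delta)\ge\frac{\vartheta p}9\|\boldsymbol\Delta\|_{1,1}-o(\sqrt d)\|\boldsymbol\Delta''\|_1.\tag{12}$$

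Put $\varrho=\sqrt{Kk/m}$. Write $\boldsymbol\Delta'=\mathbf U\mathbf Q_1^\top+\mathbf Q_2\mathbf V^\top$ with $\|\mathbf Q_i\|_F\le\|\boldsymbol\Delta\|_F$. Incoherence, the Cauchy–Schwarz inequality and the degree bound give $\sum_{s\in S}|\langle\mathbf X_s,\boldsymbol\Delta'\rangle|\le3\varrho\sqrt d\,\|\boldsymbol\Delta\|_F$. Expanding $\boldsymbol\Delta''$ in its singular vectors then gives
$$\sum_{s\in S}|z_s|\le3\sqrt d\,(\|\boldsymbol\Delta''\|_1+\varrho\|\boldsymbol\Delta\|_F).\tag{13}$$
Since $\|\boldsymbol\Delta'\|_1\le\sqrt{2K}\|\boldsymbol\Delta\|_F$, we also have
$$|\langle\widetilde{\mathbf G}-\mathbf G,\boldsymbol\Delta'\rangle|\le6\varrho\sqrt d\,\|\boldsymbol\Delta\|_F+\frac{4k}m\|\boldsymbol\Delta'\|_1\le C\varrho\sqrt d\,\|\boldsymbol\Delta\|_F.\tag{14}$$

**Step 4: proof of (3).** Let $\boldsymbol\Delta=\widehat{\mathbf A}-\mathbf A_0$ and $R=\|\widehat{\mathbf A}\|_1-\langle\mathbf U\mathbf V^\top,\widehat{\mathbf A}\rangle$. Split the singular values evenly to write $\widehat{\mathbf A}=\mathbf F_1\mathbf F_2^\top$. Then
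$$2R=\|\mathbf P_1\mathbf F_1\|_F^2+\|\mathbf P_2\mathbf F_2\|_F^2+\|\mathbf U^\top\mathbf F_1-\mathbf V^\top\mathbf F_2\|_F^2.$$
It follows that $\|\boldsymbol\Delta''\|_1\le R$ and
$$\|\boldsymbol\Delta\|_F^2\le\|\mathbf U^\top\boldsymbol\Delta\mathbf V\|_F^2+2\|\widehat{\mathbf A}\|_{\rm op}R.\tag{15}$$
Incoherence gives
$$\|\widehat{\mathbf A}\|_1-\|\mathbf A_0\|_1\ge R-\frac Km\|\boldsymbol\Delta\|_{1,1},\qquad\|\mathbf U^\top\boldsymbol\Delta\mathbf V\|_F\le\frac Km\|\boldsymbol\Delta\|_{1,1},$$
and we have $K/m\le\vartheta p/(C_1\sqrt d)$.

The objective at $\widehat{\mathbf A}$ does not exceed its value at $\mathbf A_0$. Insert (9)–(14) and take $C_1$ large. Since $\Lambda\ge2.3\sqrt d$, we obtain
$$\frac{\vartheta p}{20}\|\boldsymbol\Delta\|_{1,1}+\frac{\sqrt d}{20}R\le C\sqrt d\,Y,\qquad Y:=\varrho\|\boldsymbol\Delta\|_F+\tau.$$
Now (15) yields
$$\|\boldsymbol\Delta\|_F^2\le CY^2+C(\|\mathbf A_0\|_{\rm op}+\|\boldsymbol\Delta\|_F)Y.$$
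For $\varrho\le\sqrt\kappa$ with $\kappa$ small, the terms in $\|\boldsymbol\Delta\|_F^2$ on the right can be absorbed. Solving the resulting quadratic inequality gives (3).

**Step 5: proof of (4).** Let $f,g$ be leading left and right singular vectors of $\mathbf A_0$, and set $t_i=\sum_{s:i_s=i}|g_{j_s}|$. Since $\|g\|_1\ge\sqrt{m/K}$, the average of the $t_i$ is at least $(1-o(1))d/\sqrt{Km}$.

Take the $\lfloor k/(2d)\rfloor\ge k/(4d)$ rows with the largest $t_i$. They contain at most $k$ observations. Replace each of these responses by $-t\operatorname{sign}(f_{i_s})\operatorname{sign}(g_{j_s})$, with $\operatorname{sign}(0)=1$, and let $t\to\infty$.

We may assume that $\mathcal E(k)<\infty$. For large $t$, the corrupted residuals then occupy the extreme ranks. The optimality condition is
$$\mathbf Z:=\Lambda^{-1}\sum_s\hat u_sa_s\mathbf X_s\in\partial\|\widehat{\mathbf A}\|_1,$$
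where $\hat u$ is a subgradient of $D$ at the signed residuals. For a corrupted observation, $a_s\hat u_s$ has the sign of the response and modulus at least $1-2k/n$. In each chosen row, therefore, $|(\mathbf Zg-f)_i|\ge(1-o(1))t_i/\Lambda$. Hence
$$\|\mathbf Zg-f\|_2\ge\Big(\frac{\sqrt3}8-o(1)\Big)\sqrt{\frac k{Km}}.$$

Write $|\mathbf A|=(\mathbf A^\top\mathbf A)^{1/2}$. We have $\mathbf Z|\widehat{\mathbf A}|=\widehat{\mathbf A}$ and $\|\mathbf Z\|_{\rm op}\le1$, so
$$\|\mathbf A_0\|_{\rm op}(\mathbf Zg-f)=\mathbf Z(|\mathbf A_0|-|\widehat{\mathbf A}|)g+\boldsymbol\Delta g.$$
Araki and Yamagami (1981) proved that $\||\mathbf A_1|-|\mathbf A_2|\|_F\le\sqrt2\|\mathbf A_1-\mathbf A_2\|_F$ for all square matrices of the same size. The right side thus has norm at most $(1+\sqrt2)\|\boldsymbol\Delta\|_F$. Since $\sqrt3/\{8(1+\sqrt2)\}>1/12$, this proves (4).

The last assertion of the theorem follows from (3), (4), the monotonicity of $\mathcal E$, and $d=o(m)$. ∎
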